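\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\calN}{\mathcal N}
\newcommand{\calE}{\mathcal E}
\newcommand{\dd}{\mathrm d}
\newcommand{\Id}{\mathrm I}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\runinhead}[1]{\par\smallskip\noindent\emph{#1}\ }

\title{Polynomial-Time Posterior Sampling with Diffusion Priors\\ from Linearly Many Random Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A diffusion model supplies the denoiser of a prior, but not the smoothed
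likelihood needed to condition on a measurement. We show that for random
operators the denoiser is enough. Suppose that the covariance of the signal
given any noisy state is bounded. Then at every fixed noise level, however
small, the posterior of a \(d\)-dimensional signal given up to \(cd\) Gaussian
or random orthonormal measurements can be sampled in polynomial time. The
guarantee is in total variation, after an arbitrarily small inverse-polynomial
smoothing. The prior need not be log-concave, a product, or local, and it is
accessed only through its denoiser. If the denoising covariance also has a
trace of the largest possible order, \(c\) does not depend on the noise level.
The proof constructs a computable surrogate that matches the smoothed
log-likelihood up to a logarithmic error, although the measurement can carry
order \(d\) nats. A branching reverse diffusion then removes the remaining
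error. The same algorithm estimates the evidence and the exact posterior score.
\end{abstract}

\noindent\textbf{Keywords:} diffusion models, linear inverse problems,
posterior sampling, smoothed likelihood, TAP equations

\section{Introduction}

Diffusion models learn to denoise a signal at every noise level, and this is
enough to sample from its law \citep{ho2020,song2021}. In a linear inverse
problem one observes
\begin{equation}\label{eq:model}
R=AX_0+\sigma\varepsilon,\qquad A\in\R^{m\times d},\qquad
\varepsilon\sim\calN(0,\Id_m),
\end{equation}
and wants a sample of \(X_0\) given \(R\). We ask when the unconditional
denoiser suffices to draw this sample in polynomial time.

Conditioning adds to the prior score the term
\begin{equation}\label{eq:force}
g_t(x,r)=\nabla_x\log p(r\mid X_t=x),
\end{equation}
where \(X_t\) is the noisy state. \citet{meng2026} calls it the smoothed
likelihood force. That work shows that its accumulated energy is the
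information in the measurement, and that this information depends on how the
operator is oriented relative to the prior. It leaves the force uncomputed
outside solvable models. Practical samplers replace it with plug-in or
Gaussian-moment approximations \citep{chung2023,song2023,boys2024}.

No method can work for every prior and operator, because posterior sampling is
cryptographically hard even when denoising is easy \citep{gupta2024}. Known
polynomial-time guarantees need a log-concave or locally log-concave prior, a
particular product prior, or a weak measurement. The general criterion of
\citet{bruna2024} is of the last kind. When \(m<d\), it asks that the noise
dominate the denoising covariance in every measured direction.

Our starting point is that a random operator can be strong in \(m\) directions
and still weak on average over all \(d\). Its effect then resembles a little
additional isotropic observation, which the denoiser can process. We make this
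precise by moving the noisy state to a self-consistent \emph{pivot} at a
slightly lower noise level. After averaging over \(A\), the pivot is governed
by the transition law of the unconditional reverse diffusion. This holds
without any coordinate structure in the prior.

We make three contributions.
\begin{enumerate}
\item We give a polynomial-time posterior sampler whenever \(m\) is below a
constant times an effective dimension of the denoising problem, which we call
its spread (Theorem~\ref{thm:main}). For every prior with bounded denoising
covariance and every fixed noise level, the spread is of order \(d\).

\item We compute \(\log p(r\mid X_t=x)\) from the prior denoiser up to a
logarithmic error, at all diffusion times (Theorem~\ref{thm:surrogate}). Through
the sampler, this gives the force \eqref{eq:force} and the evidence to any
inverse-polynomial accuracy.

\item We extend the sampler to uniformly oriented row-orthonormal operators,
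and to mixtures of arbitrarily separated classes with class-conditional
denoisers.
\end{enumerate}

Section~2 fixes the setting and Section~3 discusses earlier work. Section~4
states the sampling results. Section~5 constructs the surrogate likelihood, and
Section~6 turns it into a sampler. Section~7 describes what remains open. All
proofs are in Appendix~A.

\section{Background and Problem Setting}

\runinhead{Noisy states and the denoiser.}
Let \(X_0\sim P_0\) on \(\R^d\). We use the observation process
\(Y_\gamma=\gamma X_0+B_\gamma\), where \(B\) is a standard Brownian motion.
Given the path up to \(\gamma\), with \(Y_\gamma=y\), the signal has law
\[
P_{y,\gamma}(\dd x)
=\exp\{\langle y,x\rangle-\gamma\|x\|^2/2-\Lambda(y,\gamma)\}\,P_0(\dd x).
\]
Its mean \(\mu(y,\gamma)=\nabla_y\Lambda\) is the denoiser. Its covariance
\(C(y,\gamma)=\nabla_y\mu\) is the denoising covariance. The usual state
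\(X_t=a_tX_0+\sqrt{\Delta_t}\,G\), with \(G\) standard Gaussian, corresponds to
\(\gamma=a_t^2/\Delta_t\) and \(y=a_tX_t/\Delta_t\). By Tweedie's formula, one
score evaluation is one evaluation of \(\mu\).

\runinhead{Measurements.}
Unless stated otherwise, \(A\) in \eqref{eq:model} has independent
\(\calN(0,1)\) entries, and \(A,X_0,\varepsilon,B\) are independent. Rescaling
the rows to length about one gives the noise level \(\sigma_0=\sigma/\sqrt d\).
We assume \(m\ge2\) and put \(n=m-1\). With \(\varphi_k\) the density of
\(\calN(0,\sigma^2\Id_k)\), the smoothed likelihood is
\[
Z(r\mid y,\gamma)=\int\varphi_m(r-Ax)\,P_{y,\gamma}(\dd x).
\]
The evidence is \(Z_0=Z(R\mid0,0)\). The predictive variance of one random
measurement is
\[
S(y,\gamma)=\sigma^2+\Tr C(y,\gamma).
\]

\begin{definition}[Spread]\label{def:spread}
The pair \((P_0,\sigma)\) has spread \(\kappa\) if \(\Lambda\) is finite and
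there is a continuous nonincreasing function \(L>0\) such that, for all
\(y\in\R^d\) and \(\gamma\ge0\),
\begin{equation}\label{eq:spread}
C\preceq L(\gamma)\Id_d,\qquad
\Var_{P_{y,\gamma}}\|X_0-\mu\|^2\le L(\gamma)S,\qquad
S\ge\kappa L(\gamma).
\end{equation}
Here \(\mu,C,S\) are evaluated at \((y,\gamma)\).
\end{definition}

Thus \(\kappa\) compares the total predictive variance with the largest
variance in one direction. A standard Gaussian prior has spread \(d/2\). Spread
\(\kappa\) implies every smaller spread.

\runinhead{Computational model.}
After translating and rescaling, we take \(\E X_0=0\) and \(L(0)\le1\). An
algorithm is given \(A,R,\sigma\) and \(L\). It may evaluate \(\mu(y,\gamma)\)
for \(\gamma>0\), perform real arithmetic, and draw Gaussian and uniform random
numbers, each at unit cost. The constants \(c,c_1,C_0,C_1\), and those implicit
in \(O(\cdot)\), are absolute.

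\section{Related Work}

\runinhead{Guidance and particle methods.}
Plug-in and Gaussian-moment guidance approximate \eqref{eq:force} from the
denoiser at the current state \citep{chung2023,song2023,boys2024}. Sequential
Monte Carlo corrects such approximations as the number of particles tends to
infinity \citep{wu2023,cardoso2024}. The number required can be exponential in
the error of the approximate log-likelihood. \citet{jiao2026} prove asymptotic
consistency of a sampler that works in the singular directions of \(A\). Our
sampler is also a particle method. Its population is polynomial because its
log-likelihood error is logarithmic.

\runinhead{Polynomial-time guarantees.}
\citet{bruna2024} use the same oracle and the same quantity
\(\chi(\gamma)=\sup_y\|C(y,\gamma)\|\), which they call the susceptibility. For
\(m<d\), their criterion reads \(\gamma_A\chi(\gamma_A)<1\), where
\(\gamma_A=\|A\|^2/\sigma^2\). If \(\chi\equiv1\), this requires \(\sigma_0\) to
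exceed roughly one, however small \(m/d\) is. \citet{xun2025} treat log-concave
and locally log-concave priors, and they allow score errors. For Gaussian
designs and i.i.d.\ priors, \citet{montanari2023} obtain samples that are
accurate in dimension-normalized Wasserstein distance, building on
\citet{elalaoui2022}. \citet{lee2026} obtain total-variation guarantees for the
Bernoulli--Gaussian prior when there are enough measurements for sparse
recovery. To our knowledge, no earlier guarantee covers all priors of bounded
susceptibility with \(m\) proportional to \(d\) and small noise.

\runinhead{Mean-field equations and approximate counting.}
Our pivot equations are a form of the TAP equations \citep{thouless1977}. They
describe the fixed points of denoising-based approximate message passing
\citep{metzler2016}. \citet{celentano2023} study them for product priors.
Second moments conditioned on an approximate TAP solution were introduced by
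\citet{bolthausen2019} and applied to linear models by \citet{li2022}.
Kac--Rice changes of variables for TAP solutions appear in \citet{fan2021},
\citet{huang2024a} and \citet{huang2024b}, the last for sampling spherical spin
glasses in total variation. We borrow this strategy. Those analyses rely on an
explicit product or spherical measure. Here that structure is replaced by
identity \eqref{eq:normal} and Lemma~\ref{lem:clone}. That polynomial-factor
counting suffices for sampling goes back to \citet{sinclair1989}, and our
branching scheme is a variant of that of \citet{aldous1994}.

\section{Posterior Sampling in Polynomial Time}

\subsection{The Sampling Theorem}

Let \(\pi_\zeta\) be the law of \(X_0+\zeta G\) given \((A,R)\), where \(G\) is
an independent standard Gaussian vector. The smoothing lets us state a
total-variation bound for discrete and singular priors as well.

\begin{theorem}[Sampling below the spread]\label{thm:main}
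Let \(\delta,\zeta\in(0,1/2)\) and
\(\Xi=d+m+\sigma+\sigma^{-1}+\delta^{-1}+\zeta^{-1}\). Suppose that
\((P_0,\sigma)\) has spread
\[
\kappa\ge C_0(m+\log\Xi).
\]
There is an algorithm that runs in time \(\Xi^{O(1)}\) and returns
\(\widehat X\) and \(\widehat Z\) with
\[
\E\,\big\|\operatorname{Law}(\widehat X\mid A,R)-\pi_\zeta\big\|_{\rm TV}\le\delta,
\qquad
\E\,\big|\widehat Z/Z_0-1\big|\le\delta.
\]
\end{theorem}

The expectations are under the model \eqref{eq:model}. The exponent in the
running time does not depend on the prior or on \(m/d\).

\subsection{Priors with Bounded Denoising Covariance}

The variance condition in \eqref{eq:spread} can be deduced from the covariance
bound. This gives a criterion in terms of the denoiser's Jacobian alone.

\begin{corollary}[Linearly many measurements]\label{cor:linear}
Let \(\ell:[0,\infty)\to(0,1]\) be continuous and nonincreasing, and let
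\(\beta\in(0,1]\). Suppose that for all \(y\) and \(\gamma\),
\[
C(y,\gamma)\preceq\ell(\gamma)\Id_d,\qquad
\sigma_0^2+d^{-1}\Tr C(y,\gamma)\ge\beta\ell(\gamma).
\]
Then the spread is at least \(\beta^2d/48\), and the conclusion of
Theorem~\ref{thm:main} holds when \(m+\log\Xi\le c\beta^2d\).
\end{corollary}

If we know only that \(C\preceq\Id_d\), we may take
\(\beta=\min(1,\sigma_0^2)\). The condition becomes
\begin{equation}\label{eq:linear}
m+\log\Xi\le c\min(1,\sigma_0^4)\,d .
\end{equation}
Up to scaling, this covers products of arbitrary laws on blocks of bounded
diameter, strongly log-concave laws, Ising models whose interaction matrix has
spectral width bounded away from one from below \citep{eldan2022}, and all
rotations of these. The algorithm needs to know neither the class nor the
rotation.

If instead \(\Tr C\ge\beta d\ell\), then \(m\) may be of order \(\beta^2d\) even
for inverse-polynomial noise. For example, a prior with \(C\preceq\Id_d\)
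convolved with \(\calN(0,s^2\Id_d)\) has this property with
\(\beta=s^2/(1+s^2)\); see \eqref{eq:smooth}.

A better variance bound improves \eqref{eq:linear}. Suppose that all
\(P_{y,\gamma}\) have Poincar\'e constant at most one, or that \(P_0\) is a
product law on \([-1,1]^d\). Then \(\Var\|X_0-\mu\|^2\le4\Tr C\), so the spread
is at least \(\sigma_0^2d/4\). Up to the logarithm, the theorem then asks that
the \emph{average} eigenvalue of \(A^\top A/\sigma^2\) be small. The criterion
of \citet{bruna2024} constrains the largest eigenvalue.

\subsection{Orthonormal Operators, Mixtures, and the Force}

\begin{corollary}[Generic orientation]\label{cor:haar}
Suppose that \(C\preceq\Id_d\) for all \(y,\gamma\). Let \(Q\) be uniform among
\(m\times d\) matrices with \(QQ^\top=\Id_m\), and observe
\(R=QX_0+\sigma_0\varepsilon\). Under \eqref{eq:linear}, the law of
\(X_0+\zeta G\) given \((Q,R)\) can be sampled in time \(\Xi^{O(1)}\) with
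expected total-variation error at most \(\delta\).
\end{corollary}

Widely separated classes violate the covariance bound. They cause no difficulty
when the diffusion model is class-conditional.

\begin{corollary}[Mixtures]\label{cor:mix}
Let \(P_0=\sum_{i=1}^Mp_iP^i\), with known weights and component means. Suppose
that each centered component satisfies the hypothesis of
Theorem~\ref{thm:main} and that its denoiser is available. Then the conclusion
holds for \(P_0\), in time \(M\,\Xi^{O(1)}\).
\end{corollary}

\begin{corollary}[Computing the force]\label{cor:force}
Under the hypothesis of Theorem~\ref{thm:main}, with \(C_0\) enlarged, fix
\(t>0\). From \((A,R,X_t)\) one can compute in time \(\Xi^{O(1)}\) a vector that
lies within \(\delta a_t/\Delta_t\) of \(g_t(X_t,R)\) with probability at least
\(1-\delta\).
\end{corollary}

\section{A Computable Surrogate for the Smoothed Likelihood}\label{sec:surrogate}

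In this section \((y,\gamma)\) is fixed, \(X_0\sim P_{y,\gamma}\), and
\(\kappa\ge1000m\). We abbreviate \(Z(r)=Z(r\mid y,\gamma)\).

\subsection{The Pivot}

Call \(\tau>0\) \emph{admissible} if
\[
\tau L(\gamma+\tau)\le1/100,\qquad \tau\le\kappa/\sigma^2 .
\]
Let \(\tau_*\) be the smallest \(\tau\) at which one of these is an equality.
For admissible \(\tau\) and \(w\in\R^d\), define the pivot \(h=h(w)\) and its
denoised value \(x=x(w)\) by
\begin{equation}\label{eq:pivot}
h=y+w+\tau x,\qquad x=\mu(h,\gamma+\tau).
\end{equation}
From now on in this section, \(C\) and \(S\) are evaluated at
\((h,\gamma+\tau)\). Put
\[
\widetilde C=C(\Id-\tau C)^{-1},\qquad
\calE(w)=\exp\{\Lambda(h,\gamma+\tau)-\Lambda(y,\gamma)
-\langle w,x\rangle-\tau\|x\|^2/2\}.
\]
The measurement selects \(w=A^\top z\), where \(z\in\R^m\) solves
\begin{equation}\label{eq:tap}
r=A\,x(A^\top z)+\lambda z .
\end{equation}

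\begin{lemma}[Pivot identities]\label{lem:pivot}
Equation \eqref{eq:pivot} has a unique solution, and \(x(w)\) has Jacobian
\(\widetilde C\), with \(0\preceq\widetilde C\preceq2\Id\). Moreover,
\begin{gather}
\frac{\dd P_{y,\gamma}}{\dd P_{h,\gamma+\tau}}(x+\xi)
=\calE(w)\exp\{\tau\|\xi\|^2/2-\langle w,\xi\rangle\},\label{eq:tilt}\\
\int\frac{\calN(w;0,\tau\Id_d)\,\calE(w)}{\det(\Id-\tau C)}\,\dd w=1.
\label{eq:normal}
\end{gather}
For each \(\lambda>0\), equation \eqref{eq:tap} has a unique solution
\(z(\tau,\lambda)\). Unless it is zero, its norm decreases strictly to zero as
\(\lambda\) increases.
\end{lemma}

The integrand in \eqref{eq:normal} is the law of \(Y_{\gamma+\tau}\) given
\(Y_\gamma=y\), written in the coordinate \(w\). When \(\|z\|^2=\tau\), the
vector \(A^\top z\) has exactly the Gaussian law that appears there. We
therefore impose \(\|z\|^2=\tau\) and treat \(\lambda\) as a multiplier.

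Let \(\Omega_\tau\) be the set of \(r\) with
\(\|z(\tau,\sigma^2)\|^2\ge\tau\). For such \(r\) there is a unique
\(\lambda_\tau\ge\sigma^2\) with \(\|z(\tau,\lambda_\tau)\|^2=\tau\). At that
solution, define
\begin{equation}\label{eq:q}
q_\tau(r)=\sigma^{-1}(2\pi S)^{-n/2}\,\calE(w)\,
\exp\{\tau S/2-\lambda_\tau\tau\}.
\end{equation}
We use this formula when the multiplier is close to the noise variance, that
is, on
\[
\Omega_\tau^\circ=\{r\in\Omega_\tau:\lambda_\tau\le\sigma^2(1+1/\kappa)\}.
\]

\subsection{Two Clones and One Determinant}

Draw two independent samples from \(P_{h,\gamma+\tau}\), and let \(\xi,\xi'\) be
their deviations from the mean. These are the two clones of
\citet{biroli2024}, launched from the pivot. Write
\[
s=\sigma^2+\|\xi\|^2,\qquad s'=\sigma^2+\|\xi'\|^2,\qquad
\psi(u)=u-1-\log u .
\]
Large spread forces the clones to be nearly orthogonal and of nearly equal
length, on the scale \(S\). We need the following quantitative form.

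\begin{lemma}[Clone bound]\label{lem:clone}
For every admissible \(\tau\) and every \(h\),
\[
M_2:=\E\left[e^{\tau(s+s'-2S)/2}
\left(\frac{ss'-\langle\xi,\xi'\rangle^2}{S^2}\right)^{-n/2}\right]
\le3\exp\left\{\frac n2\psi\Big(\frac{\tau S}{n}\Big)\right\}.
\]
\end{lemma}

The next bound controls the Jacobian of the change of variables
\eqref{eq:tap}.

\begin{lemma}[Determinant bound]\label{lem:det}
Let \(A'\) be an \(n\times d\) standard Gaussian matrix and let \(\lambda>0\).
For vectors \(\xi_1,\dots,\xi_j\), with \(j\ge0\), put
\(\Sigma=\sigma^2\Id_j+(\langle\xi_a,\xi_b\rangle)_{a,b}\). Then
\[
\E\Big[\det(\lambda\Id_n+A'\widetilde CA'^\top)\prod_{a=1}^j\varphi_n(A'\xi_a)\Big]
\le
\det(2\pi\Sigma)^{-n/2}\,
\frac{e\sqrt n\,(\lambda+\Tr C)^n\,e^{-\tau\Tr C}}{\det(\Id-\tau C)} .
\]
\end{lemma}

The denominator here is the one in \eqref{eq:normal}. Once it is absorbed
there, the bound depends on \(C\) only through its trace.

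\subsection{Accuracy of the Surrogate}

\begin{proposition}[Moment bounds]\label{prop:moments}
For every admissible \(\tau\),
\begin{equation}\label{eq:moments}
\E_A\int_{\Omega_\tau^\circ}q_\tau\,\dd r\le c_1,\qquad
\E_A\int_{\Omega_\tau^\circ}\frac{Z^2}{q_\tau}\,\dd r\le c_1 .
\end{equation}
In addition,
\begin{equation}\label{eq:exit}
\Prob(R\in\Omega_{\tau_*})\le c_1\sqrt m\,(1+\sigma^{-1})\,e^{-\kappa/800}.
\end{equation}
\end{proposition}

By \eqref{eq:exit}, the multiplier is very likely to fall to \(\sigma^2\) before
\(\tau\) reaches \(\tau_*\). A search over a grid of \(\tau\) therefore finds a
usable pivot.

\begin{theorem}[Polynomial-factor likelihood]\label{thm:surrogate}
Let \(\delta\in(0,1/2)\) and suppose that the spread is at least
\(C_1\{m+\log(1/\delta)+\log(1+1/\sigma)\}\). There are a number \(K_0\ge1\),
polynomial in \(d,m,\sigma,1/\sigma,1/\delta\), and a function
\(q(r\mid y,\gamma)\ge0\), depending also on \(A\), such that for every
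\((y,\gamma)\),
\[
\E_A\int q(r\mid y,\gamma)\,\dd r\le K_0,\qquad
\Prob\{Z(R)>K_0\,q(R\mid y,\gamma)\}\le\delta .
\]
The function is computed deterministically in time polynomial in
\(K_0,\gamma,\|y\|,\|r\|\) and \(\|A\|\).
\end{theorem}

The first bound says that \(\E[q/Z]\le K_0\). Markov's inequality then gives
\(|\log Z-\log q|\le\log(K_0/\delta)\) with probability at least \(1-2\delta\).

\section{From the Surrogate to a Sampler}

A surrogate accurate to a polynomial factor need not have an accurate gradient.
We use it to decide which reverse trajectories to keep.

Let \(\mathsf Q\) be the law of a Markov chain \(y_0,\dots,y_T\) with \(y_0\)
fixed. Let \(f_k\ge0\) be a function of \((y_0,\dots,y_k)\), with \(f_0=1\). Fix
positive integers \(K\) and \(N\), and start \(N\) particles at \(y_0\), each
with multiplicity \(\omega_0=1\). At step \(k\), every live particle has \(K\)
independent children drawn from the transition kernel. A child receives
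\[
\omega_k=\min(K\omega_{k-1},f_k)
\]
and survives independently with probability \(\omega_k/(K\omega_{k-1})\). Let
\(\mathsf M\) be the random measure that puts mass \(1/(N\omega_T)\) on the path
of each particle alive at step \(T\).

\begin{lemma}[Branching]\label{lem:branch}
Let \(\Pi\) be a path law whose first \(k\) steps have density \(\rho_k\) with
respect to \(\mathsf Q\). Let \(\mathcal G\) be the set of paths on which
\[
\rho_k\le Kf_k,\qquad 0<f_k\le Kf_{k-1}\qquad(1\le k\le T).
\]
Then \(\E\mathsf M\le\mathsf Q\), with equality on \(\mathcal G\), and
\[
\Var\int_{\mathcal G}\rho_T\,\dd\mathsf M\le\frac{(T+1)K}{N}.
\]
The expected number of particles alive at step \(k\) is at most
\(N\,\E_{\mathsf Q}f_k\).
\end{lemma}

We take \(\mathsf Q\) to be the discretized unconditional reverse diffusion and
\(\Pi\) to be the posterior path law. The function \(f_k\) is \(\rho_k\) with
the smoothed likelihood replaced by its surrogate. Below, \(|\nu|\) is the total
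mass of a measure and \(\|\cdot\|_1\) is the variation norm.

\begin{proposition}[Weighted output]\label{prop:output}
Under the hypothesis of Theorem~\ref{thm:main}, one can construct in time
\(\Xi^{O(1)}\) a random nonnegative combination \(\widehat\nu\) of Gaussian laws
on \(\R^d\) such that
\begin{equation}\label{eq:output}
\E\big||\widehat\nu|/Z_0-1\big|\le\delta/2,\qquad
\E\big\|\E[\widehat\nu\mid A,R]/Z_0-\pi_\zeta\big\|_1\le\delta/2 .
\end{equation}
\end{proposition}

\section{Conclusion}

For random operators, bounded denoising covariance makes posterior sampling
tractable with linearly many measurements at any fixed noise level. The
measurement may then carry order \(d\) nats, so that reweighting prior samples
would take exponential time. The pivot accounts for all but logarithmically
many of these nats, and branching handles the rest.

The result has limits. The polynomial is large, and the constant \(c\) is far
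from the message-passing threshold known for product priors. Some dependence on
\(\sigma_0\) in \eqref{eq:linear} is unavoidable if the conjectured hard phase
for binary signals is real \citep{barbier2019}, but we prove no lower bound.
The denoiser is assumed exact, and \eqref{eq:spread} is required at every state.
The main open question is whether it suffices to assume these properties along
typical trajectories, which is where a learned model is trained.

\appendix
\section{Proofs}

We use one fact repeatedly. Let \(\xi\) be a centered sample from
\(P_{h,\gamma'}\), let \(L=L(\gamma')\), and put
\(F(v)=\log\E e^{\langle v,\xi\rangle}\). Then \(F(0)=0\), \(\nabla F(0)=0\) and
\(0\preceq\nabla^2F\preceq L\Id\). Hence
\begin{equation}\label{eq:subg}
0\le F(v)\le L\|v\|^2/2,\qquad \|\nabla F\|^2\le2LF .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:pivot}}

The map \(h\mapsto y+w+\tau\mu(h,\gamma+\tau)\) is a \(1/100\)-contraction. Thus
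\(w\mapsto h\) is a diffeomorphism with Jacobian \((\Id-\tau C)^{-1}\), and
\(x(w)\) has Jacobian \(\widetilde C\preceq2\Id\).

The logarithm of the density in \eqref{eq:tilt} is
\[
\Lambda(h,\gamma+\tau)-\Lambda(y,\gamma)
-\langle w+\tau x,x+\xi\rangle+\tau\|x+\xi\|^2/2 .
\]
Expanding it gives \eqref{eq:tilt}. The density of \(Y_{\gamma+\tau}\) at \(h\),
given \(Y_\gamma=y\), is
\[
\calN(h-y;0,\tau\Id)\,e^{\Lambda(h,\gamma+\tau)-\Lambda(y,\gamma)}
=\calN(w;0,\tau\Id)\,\calE(w).
\]
It integrates to one in \(h\), and changing variables to \(w\) gives
\eqref{eq:normal}.

The right side of \eqref{eq:tap} has the symmetric Jacobian
\(H=\lambda\Id+A\widetilde CA^\top\), with
\(\lambda\Id\preceq H\preceq(\lambda+2\|A\|^2)\Id\). It is therefore the gradient
of a strongly convex function and a diffeomorphism of \(\R^m\). Since
\(\partial_\lambda z=-H^{-1}z\), we obtain
\begin{equation}\label{eq:zbounds}
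\frac{\|r-Ax(0)\|}{\lambda+2\|A\|^2}\le\|z\|\le\frac{\|r-Ax(0)\|}{\lambda},
\qquad
\partial_\lambda\log\|z\|\le-\frac1{\lambda+2\|A\|^2},
\end{equation}
the last inequality for \(z\ne0\). \qed

\subsection{Proof of Lemma~\ref{lem:clone}}

Put \(\gamma'=\gamma+\tau\) and \(L=L(\gamma')\).

\emph{Step 1 (upper tail of the length).} Let \(0\le\theta\le1/(2L)\). We have
\(\E e^{\theta\|\xi\|^2/2}=\E e^{F(\sqrt\theta G)}\). The Laplacian of \(F\) at
\(v\) is \(S(h+v,\gamma')-\sigma^2\). The Laplacian of \(S(\cdot,\gamma')\) is a
sum of fourth cumulants, equal to \(\Var\|X_0-\mu\|^2-2\Tr(C^2)\). By
\eqref{eq:spread} it is at most \(LS(\cdot,\gamma')\). The heat equation gives
\(\E S(h+\sqrt\theta G,\gamma')\le Se^{L\theta/2}\le S(1+L\theta)\), and then
\[
\E F(\sqrt\theta G)\le\theta\Tr C/2+\theta^2LS/4 .
\]
Let \(J(p)=\log\E e^{pF(\sqrt\theta G)}\), which is finite on \([0,1]\) by
\eqref{eq:subg}. The Gaussian logarithmic Sobolev inequality
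\(\operatorname{Ent}(e^f)\le\frac12\E\|\nabla f\|^2e^f\) \citep{gross1975},
together with \eqref{eq:subg}, gives \(pJ'-J\le p^2\theta LJ'\). Dividing by
\(p^2\) and integrating yields \(J(1)\le J'(0)/(1-\theta L)\). Consequently
\begin{equation}\label{eq:mgf}
\E e^{\theta(s-S)/2}\le e^{2\theta^2LS}.
\end{equation}
For \(u\ge1\), use Markov's inequality with
\(\theta=\min\{(u-1)/8,1/2\}/L\). Since \(S/L\ge\kappa\) and
\(\psi(u)\le\min\{(u-1)^2/2,u-1\}\),
\begin{equation}\label{eq:upper}
\Prob(s\ge uS)\le e^{-\kappa\psi(u)/16}.
\end{equation}

\emph{Step 2 (distance to a point).} Fix \(a\in\R^d\) and put
\(s_a=\sigma^2+\|\xi-a\|^2\). For \(\theta\ge0\), reweighting
\(P_{h,\gamma'}\) by \(e^{-\theta s_a/2}\) gives a law of the form
\(P_{h',\gamma'+\theta}\). Let \(\phi(\theta)\) be the mean of \(s_a\) under it.
Then \(\phi=S(h',\gamma'+\theta)+\|\bar a\|^2\), where \(\bar a\) is the
reweighted mean of \(\xi-a\). Expanding \(s_a\) about the reweighted mean and
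using \eqref{eq:spread},
\[
-2\phi'=\Var_\theta(s_a)
\le L(\gamma'+\theta)\{2S(h',\gamma'+\theta)+8\|\bar a\|^2\}
\le8L(\gamma'+\theta)\,\phi .
\]
Also \(\log\E e^{-\theta s_a/2}=-\frac12\int_0^\theta\phi\).

First use \(L(\gamma'+\theta)\le L\), with \(a=0\). This gives
\(\phi(\theta)\ge S(1-4L\theta)\), so \eqref{eq:mgf} also holds for every
negative \(\theta\). Next use \(L(\gamma'+\theta)\le\phi/\kappa\). This gives
\((1/\phi)'\le4/\kappa\). With \(k=\kappa/8\), it follows that
\[
\E e^{-\theta s_a/2}\le\{1+4\theta(S+\|a\|^2)/\kappa\}^{-k}.
\]

\emph{Step 3 (distance to a line).} For a unit vector \(v\), put
\(s^\perp=s-\langle v,\xi\rangle^2\). Then
\(e^{-\theta s^\perp/2}=\sqrt{\theta/2\pi}\int_\R e^{-\theta s_{bv}/2}\,\dd b\).
Step 2 and the bound \(\int(1+b^2)^{-k}\,\dd b\le\pi/\sqrt k\) give
\[
\E e^{-\theta s^\perp/2}\le\sqrt\pi\,(1+4\theta S/\kappa)^{1/2-k}.
\]
For \(u\in(0,1)\), choose \(\theta\) with \(1+4\theta S/\kappa=1/u\). Markov's
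inequality and \(-\log u\le1+\psi(u)\) yield
\begin{equation}\label{eq:lower}
\Prob(s^\perp\le uS)\le\sqrt{\pi/u}\;e^{-k\psi(u)}\le4e^{-\kappa\psi(u)/16}.
\end{equation}
Because \(s^\perp\le s\), both \eqref{eq:upper} and \eqref{eq:lower} apply to
both variables.

\emph{Step 4 (the two clones).} Take \(v=\xi/\|\xi\|\), or any unit vector if
\(\xi=0\), and put \(s'^\perp=s'-\langle v,\xi'\rangle^2\). Since
\(ss'-\langle\xi,\xi'\rangle^2\ge s\,s'^\perp\),
\[
V:=\frac{s+s'}S-2-\log\frac{ss'-\langle\xi,\xi'\rangle^2}{S^2}
\le\psi(s/S)+\psi(s'^\perp/S)+\frac{\langle v,\xi'\rangle^2}S .
\]
By \eqref{eq:upper}, \eqref{eq:lower} and \eqref{eq:subg}, each term on the right
exceeds \(b>0\) with probability at most \(5e^{-\kappa b/16}\). For the last two
terms we condition on \(\xi\). Each term thus has exponential moment at most
\(6\) at rate \(\kappa/32\ge3n\), and H\"older's inequality gives
\(\E e^{nV}\le6\).

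Let \(\theta=2(\tau-n/S)\), so that \(\theta L\le1/2\). By Cauchy--Schwarz,
independence and \eqref{eq:mgf},
\[
M_2=\E\,e^{\theta(s+s'-2S)/4+nV/2}
\le\sqrt6\,\E e^{\theta(s-S)/2}
\le\sqrt6\,e^{8(\tau S-n)^2L/S}.
\]
Now \((\tau S+n)L/S\le\tau L+n/\kappa\le1/50\), so the last exponent is at most
\((\tau S-n)^2/\{4(\tau S+n)\}\). This is at most \(\frac n2\psi(\tau S/n)\),
because \(\psi(u)\ge(u-1)^2/\{2(u+1)\}\). \qed

\subsection{Proof of Lemma~\ref{lem:det}}

The product of the \(\varphi_n(A'\xi_a)\) has mean \(\det(2\pi\Sigma)^{-n/2}\).
After reweighting by this product, the rows of \(A'\) are independent centered
Gaussians with covariance
\(D=(\Id+\sigma^{-2}\sum_a\xi_a\xi_a^\top)^{-1}\preceq\Id\). Let \(e_k\) be the
\(k\)th elementary symmetric function of the eigenvalues of a matrix. By
expansion in principal minors and Cauchy--Binet, the reweighted mean of the
determinant is
\[
\sum_{k=0}^n\frac{n!}{(n-k)!}\lambda^{n-k}
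e_k(\widetilde C^{1/2}D\widetilde C^{1/2})
\le n!\sum_{k=0}^n\frac{\lambda^{n-k}}{(n-k)!}e_k(\widetilde C).
\]
The last sum is the coefficient of \(u^n\) in
\(e^{\lambda u}\det(\Id+u\widetilde C)\). All coefficients are nonnegative, so
for every \(u>0\) the sum is at most
\[
u^{-n}e^{\lambda u}\,\frac{\det(\Id+(u-\tau)C)}{\det(\Id-\tau C)}
\le\frac{u^{-n}e^{\lambda u+(u-\tau)\Tr C}}{\det(\Id-\tau C)} .
\]
Take \(u=n/(\lambda+\Tr C)\) and use \(n!\le e\sqrt n\,(n/e)^n\). \qed

\subsection{Proof of Proposition~\ref{prop:moments}}

\emph{Step 1 (change of variables).} Fix \(A\). By Lemma~\ref{lem:pivot},
equation \eqref{eq:tap} is a bijection from
\(\{\|z\|^2=\tau\}\times[\sigma^2,\infty)\) onto \(\Omega_\tau\). Let the columns
of \(U\) be an orthonormal basis of \(z^\perp\), and put \(A'=U^\top A\). The
derivative of the bijection has columns \((HU,z)\). In the basis
\((U,z/\|z\|)\) it is block triangular, so
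\begin{equation}\label{eq:jac}
\dd r=\sqrt\tau\,\det(\lambda\Id_n+A'\widetilde CA'^\top)\,\dd z\,\dd\lambda,
\end{equation}
where \(\dd z\) is surface measure.

\emph{Step 2 (the likelihood at the pivot).} We have
\(r-A(x+\xi)=\lambda z-A\xi\) and \(\langle w,\xi\rangle=\langle z,A\xi\rangle\).
Completing the square gives
\[
e^{-\langle w,\xi\rangle}\varphi_m(\lambda z-A\xi)
=e^{-\lambda\tau+\sigma^2\tau/2}\varphi_m\big((\lambda-\sigma^2)z-A\xi\big)
\le\sigma^{-1}e^{-\lambda\tau+\sigma^2\tau/2}\varphi_n(A'\xi).
\]
The inequality bounds the Gaussian factor along \(z\) by \(1/\sigma\). By
\eqref{eq:tilt} and \eqref{eq:q},
\begin{equation}\label{eq:W}
Z\le q_\tau W,\qquad
W:=(2\pi S)^{n/2}\,\E_\xi\big[e^{\tau(s-S)/2}\varphi_n(A'\xi)\big].
\end{equation}

\emph{Step 3 (averaging over the operator).} Now fix \((z,\lambda)\) and put
\(b=\lambda-\sigma^2\). The vector \(w=A^\top z\) is \(\calN(0,\tau\Id)\), and
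\(A'\) is an independent standard Gaussian matrix. The quantities \(h,C,S,\calE\)
and the law of \(\xi\) depend only on \(w\). For \(j=0,1,2\), write \(W^j\) as an
expectation over \(j\) clones. Lemma~\ref{lem:det} then gives
\[
\E\big[q_\tau W^j\det(\lambda\Id_n+A'\widetilde CA'^\top)\,\big|\,w\big]
\le\frac{e\sqrt n}{\sigma}\,\frac{\calE(w)}{\det(\Id-\tau C)}\,
M_j\Big(\frac S{2\pi}\Big)^{n/2}e^{-\tau S/2}
\Big(1+\frac bS\Big)^ne^{-\tau b}.
\]
Here \(M_0=1\) and \(M_1=\E[e^{\tau(s-S)/2}(s/S)^{-n/2}]\le M_2^{1/2}\).

The sphere has area \(2\pi^{m/2}\tau^{n/2}/\Gamma(m/2)\). By Stirling's formula,
this area times \((S/2\pi)^{n/2}e^{-\tau S/2}\) is
\(O(e^{-n\psi(\tau S/n)/2})\). Average over \(w\) using \eqref{eq:normal}, and
apply \eqref{eq:jac} and Tonelli's theorem. For \(0<b_0\le\infty\),
\begin{equation}\label{eq:master}
\E_A\int_{\Omega_\tau\cap\{\lambda_\tau\le\sigma^2+b_0\}}q_\tau W^j\,\dd r
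\le O\Big(\frac{\sqrt{n\tau}}\sigma\Big)
\int_0^{b_0}\sup_h\Big\{M_je^{-n\psi(\tau S/n)/2}e^{b(n/S-\tau)}\Big\}\,\dd b .
\end{equation}

\emph{Step 4 (the three bounds).} Take \(b_0=\sigma^2/\kappa\) and
\(j\in\{0,2\}\). Since \(bn/S\le1\), Lemma~\ref{lem:clone} bounds the supremum by
\(3e\). The right side of \eqref{eq:master} is then
\(O(\sqrt{n\tau\sigma^2}/\kappa)=O(1)\). With \eqref{eq:W}, this proves
\eqref{eq:moments}.

At \(\tau=\tau_*\), either defining equality gives
\(\tau S\ge\kappa/100\ge10n\) for every \(h\). Since \(\psi(u)\ge u/2\) for
\(u\ge10\), the supremum for \(j=1\) is at most
\(\sqrt3\,e^{-\kappa/800}e^{-0.9\tau b}\). Taking \(b_0=\infty\),
\[
\Prob(R\in\Omega_{\tau_*})=\E_A\int_{\Omega_{\tau_*}}Z\,\dd r
=O\Big(\sqrt{n/(\tau_*\sigma^2)}\;e^{-\kappa/800}\Big).
\]
Finally, \(\tau_*\ge\min(1/100,\kappa/\sigma^2)\) because \(L\le1\). This proves
\eqref{eq:exit}. \qed

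\subsection{Proof of Theorem~\ref{thm:surrogate}}

Lower \(\kappa\) to the value in the hypothesis. A polynomial below is a
polynomial in \(d,m,\sigma,1/\sigma,1/\delta\). In running times it may also
involve \(\gamma,\|y\|,\|r\|,\|A\|\).

\emph{Step 1 (a usable pivot exists).} Put
\[
\lambda_0=\sigma^2\Big(1+\frac1{2\kappa}\Big),\qquad
\bar H=2\sigma^2+\frac{8md}\delta,\qquad
\tau_0=\frac12\min\Big\{\frac1{100},\frac\kappa{\sigma^2},
\Big(\frac{\sigma\delta}{4\bar H}\Big)^2\Big\}.
\]
Each of the following events has probability at least \(1-\delta/4\):
\[
\|A\|^2\le4md/\delta,\qquad
\|R-Ax(0)\|\ge\sigma\delta/4\ \text{ at }\tau=\tau_0,\qquad
R\notin\Omega_{\tau_*}.
\]
The first bound is Markov's inequality. The second holds because \(x(0)\) is
deterministic and one coordinate of the noise has density at most
\(1/(\sigma\sqrt{2\pi})\). The third is \eqref{eq:exit}, for \(C_1\) large.

On these events, \eqref{eq:zbounds} gives \(\|z(\tau_0,\lambda_0)\|^2>\tau_0\),
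while \(\|z(\tau_*,\lambda_0)\|^2<\tau_*\). Differentiating \eqref{eq:pivot} at
fixed \(w\) gives
\[
(\Id-\tau C)\,\partial_\tau x=-\tfrac12\E[\xi\|\xi\|^2].
\]
By Cauchy--Schwarz and \eqref{eq:spread},
\(\|\partial_\tau x\|\le\sqrt S\le\sigma+\sqrt d\). Hence
\(\|\partial_\tau z\|\le\|A\|(\sigma+\sqrt d)/\sigma^2\) is polynomially bounded.
In particular, some \(\tau_1\in(\tau_0,\tau_*)\) satisfies
\(\|z(\tau_1,\lambda_0)\|^2=\tau_1\).

Let \(\mathcal T\) consist of the admissible points of
\(\tau_0+\epsilon\{0,1,2,\dots\}\). At the last point \(\tau\le\tau_1\) of this
grid, \(\|z(\tau,\lambda_0)\|/\sqrt\tau\) differs from one by at most
\(\epsilon\) times a polynomial. By \eqref{eq:zbounds}, \(\log\|z\|\) decreases
at rate at least \(1/\bar H\) for \(\lambda\in[\sigma^2,2\sigma^2]\). For a small
enough inverse-polynomial \(\epsilon\), this grid point therefore satisfies
\begin{equation}\label{eq:inner}
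R\in\Omega_\tau,\qquad|\lambda_\tau-\lambda_0|\le\sigma^2/(6\kappa).
\end{equation}

\emph{Step 2 (evaluating \(\Lambda\) and \(\Tr C\)).} The second moment of
\(P_{0,\gamma}\) decreases in \(\gamma\), so \(\|\mu(y,\gamma)\|\le\|y\|+\sqrt d\).
By \eqref{eq:subg}, centered moments of each fixed order are polynomial in
\(d\). The first derivatives of \(\mu\) and \(C\) in \((y,\gamma)\) are thus
polynomial in \(d\) and \(\|y\|\). Finite differences of \(\mu\) give \(\Tr C\) to
any inverse-polynomial accuracy. Riemann sums do the same for
\[
\Lambda(y,\gamma)=\int_0^1\langle\mu(uy,\gamma),y\rangle\,\dd u
-\frac12\int_0^\gamma\{\Tr C(0,u)+\|\mu(0,u)\|^2\}\,\dd u .
\]

\emph{Step 3 (the procedure).} Fixed-point iteration solves \eqref{eq:pivot}.
Gradient descent solves \eqref{eq:tap}, whose condition number is at most
\(1+2\|A\|^2/\sigma^2\). For each \(\tau\in\mathcal T\), compute
\(\|z(\tau,\lambda)\|^2\) at the two values
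\(\lambda=\lambda_0\pm\sigma^2/(3\kappa)\). Accept \(\tau\) if it lies between
the two results. By \eqref{eq:zbounds}, inverse-polynomial accuracy ensures two
things: every \(\tau\) satisfying \eqref{eq:inner} is accepted, and every
accepted \(\tau\) has \(r\in\Omega_\tau^\circ\).

For an accepted \(\tau\), bisection finds \(\lambda_\tau\) and \(z\). The pivot
has polynomial norm and \(\log q_\tau\) has polynomially bounded derivatives in
\((z,\lambda)\). Step 2 therefore gives \(q_\tau\) within a factor of two. Let
\(q\) be the sum of these computed values over the accepted \(\tau\).

\emph{Step 4 (the guarantees).} The first bound in \eqref{eq:moments} gives
\(\E_A\int q\,\dd r\le2c_1|\mathcal T|\). The second bound and Markov's
inequality give
\[
\Prob\{R\in\Omega_\tau^\circ,\ Z(R)>K_0\,q_\tau(R)/2\}\le2c_1/K_0 .
\]
Choose a polynomial \(K_0\ge8c_1|\mathcal T|/\delta\), at least as large as each
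of the parameters. A union bound over \(\mathcal T\), together with Step 1, shows
that \(Z(R)\le K_0\,q\) with probability at least \(1-\delta\). \qed

\subsection{Proof of Lemma~\ref{lem:branch}}

By induction on \(k\), the paths of the particles alive at step \(k\) have
intensity \(N\omega_k\,\dd\mathsf Q\). Since \(\omega_k\le f_k\), this gives the
population bound. It also shows that \(\E\mathsf M\) is the restriction of
\(\mathsf Q\) to \(\{\omega_T>0\}\). On \(\mathcal G\) we have
\(\omega_k=f_k>0\) for all \(k\).

Consider one of the \(N\) independent trees. Let \(V\) be the sum of
\(\rho_T\mathbf 1_{\mathcal G}/\omega_T\) over its final particles. For a
particle \(v\) alive at step \(k\), let \(V_v\) be the conditional mean of the
part of this sum that descends from \(v\). Then \(V_v\le\rho_k/\omega_k\). Also,
\(V_v=0\) unless the path of \(v\) extends to a path in \(\mathcal G\). Hence
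\(V_v\le K\).

Group the pairs of final particles by their last common ancestor. The subtrees
of distinct children are conditionally independent, so the pairs with last
common ancestor \(v\) contribute at most \(V_v^2\) in conditional mean. The case
\(k=T\) accounts for the diagonal. Thus
\[
\E V^2\le\sum_{k=0}^T\E\sum_{v\text{ at step }k}V_v^2\le(T+1)K\,\E V\le(T+1)K .
\]
Averaging over the \(N\) trees proves the variance bound. \qed

\subsection{Proof of Proposition~\ref{prop:output} and Theorem~\ref{thm:main}}

We prove \eqref{eq:output} with errors \(O(\delta)\). Dividing \(\delta\) by a
constant then gives the statement.

\emph{Step 1 (path laws).} Put
\[
\bar\gamma=\max\{\zeta^{-2},md/(\sigma\delta)^2\},\qquad
T=\lceil4d\bar\gamma\rceil,\qquad\eta=\bar\gamma/T,\qquad\gamma_k=k\eta .
\]
Let \(\mathsf P\) be the law of \((Y_{\gamma_k})_{k\le T}\), and let \(\Pi\) be its
law given \((A,R)\). Write \(\mu_k=\mu(y_k,\gamma_k)\), with \(y_0=\mu_0=0\). Let
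\(\mathsf Q\) have transitions
\(y_k\sim\calN(y_{k-1}+\eta\mu_{k-1},\eta\Id)\). On the first \(k\) steps,
\(\mathsf P\) has density
\[
D_k=\exp\Big\{\Lambda(y_k,\gamma_k)
-\sum_{i<k}\langle\mu_i,y_{i+1}-y_i\rangle+\frac\eta2\sum_{i<k}\|\mu_i\|^2\Big\}
\]
with respect to \(\mathsf Q\). By Bayes' rule, \(\rho_k=D_kZ_k/Z_0\), where
\(Z_k=Z(R\mid y_k,\gamma_k)\).

A transition of \(\Pi\) is a mixture over \(X_0\) of the laws
\(\calN(y_{k-1}+\eta X_0,\eta\Id)\). Convexity of the \(\chi^2\)-divergence and
\eqref{eq:subg} give, under the joint law of the data and the true path,
\begin{equation}\label{eq:step}
\E[\rho_k/\rho_{k-1}]\le\E e^{\eta\|X_0-\mu_{k-1}\|^2}\le(1-2\eta)^{-d/2}\le2 .
\end{equation}

\emph{Step 2 (good paths).} Apply Theorem~\ref{thm:surrogate} with
\(\delta_1=\delta/(T+1)\), which is allowed for \(C_0\) large. Put
\(q_k=q(R\mid y_k,\gamma_k)\). Reset \(q_k\) to zero if \(\|y_k\|\), \(\|A\|\) or
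\(\|R\|\) exceeds a polynomial threshold. By Markov's inequality, the threshold
can be chosen so that this has probability at most \(\delta_1\) on the true path.

Compute \(\widehat D_k\in[(1-\delta)D_k,(1+\delta)D_k]\), and put
\(f_k=\widehat D_kq_k/q_0\) for \(k\ge1\). If \(q_0=0\), put \(f_k=0\). Let
\(K_1=K_0/\delta_1\). For each \(k\), the true path satisfies
\[
K_1^{-1}\le Z_k/q_k\le K_1
\]
except with probability \(3\delta_1\). By \eqref{eq:step}, it satisfies
\(\rho_k/\rho_{k-1}\le2/\delta_1\) except with probability \(\delta_1\). When all
these inequalities hold, \(\rho_k\le2K_1^2f_k\) and
\(0<f_k\le6K_1^2f_{k-1}/\delta_1\). With \(K=\lceil6K_1^2/\delta_1\rceil\), we
conclude that \(\E\,\Pi(\mathcal G^c)\le4\delta\).

\emph{Step 3 (terminal weights).} Run the branching scheme with
\(N=\lceil(T+1)K/\delta^2\rceil\). Give each final path the weight
\(g=\widehat D_T\,\varphi_m(R-A\mu_T)\). Two Gaussians with covariance
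\(\sigma^2\Id\) are at \(L^1\) distance at most \(1/\sigma\) times the distance
between their means. Since \(R\) has density \(Z_0\) given \(A\), and
\(\E\|X_0-\mu_T\|^2\le d/\bar\gamma\),
\[
\E\int|g/Z_0-\rho_T|\,\dd\mathsf Q
\le\delta+\E\|A(X_0-\mu_T)\|/\sigma\le2\delta .
\]
Put \(\mathsf M'=\rho_T\mathbf 1_{\mathcal G}\mathsf M\). Lemma~\ref{lem:branch}
gives
\[
\E\|g\mathsf M/Z_0-\mathsf M'\|_1\le6\delta,\qquad
\E[\mathsf M'\mid A,R]=\mathbf 1_{\mathcal G}\Pi,\qquad
\E\big||\mathsf M'|-1\big|\le5\delta .
\]
Let \(\widehat\nu\) be the image of \(g\mathsf M\) under the kernel
\(\calN(y_T/\bar\gamma,(\zeta^2-1/\bar\gamma)\Id)\). This kernel maps \(\Pi\) to
\(\pi_\zeta\), so both errors in \eqref{eq:output} are \(O(\delta)\).

\emph{Step 4 (running time).} We have
\(\E_{\mathsf Q}f_k\le2(Z_0/q_0)(\E_{\mathsf P}q_k/Z_0)\). By
Theorem~\ref{thm:surrogate}, the last factor has mean at most \(K_0\) over
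\((A,R)\). Except with probability \(O(\delta)\), therefore,
\(\E_{\mathsf Q}f_k\le2K_1^2\) for all \(k\).

Abort and set \(\widehat\nu=0\) if the total number of live particles over all
steps exceeds \(2K_1^2N(T+1)/\delta\). By Lemma~\ref{lem:branch}, this happens
with probability \(O(\delta)\). The expected mass discarded, relative to \(Z_0\),
is at most this probability plus the first error in \eqref{eq:output}. Both
errors thus remain \(O(\delta)\), and the running time is \(\Xi^{O(1)}\). This
proves Proposition~\ref{prop:output}.

\emph{Step 5 (the sample).} Return \(\widehat Z=|\widehat\nu|\) and a sample
\(\widehat X\) from \(\widehat\nu/|\widehat\nu|\). If \(\widehat\nu=0\), use any
fixed law. The law used is at \(\|\cdot\|_1\) distance
\(\big||\widehat\nu|/Z_0-1\big|\) from \(\widehat\nu/Z_0\). The triangle
inequality and \eqref{eq:output} prove Theorem~\ref{thm:main}. \qed

\subsection{Proof of Corollary~\ref{cor:linear}}

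Let \(\xi\) be a centered sample from \(P_{y,\gamma}\), write
\(\ell=\ell(\gamma)\), and put \(V=\xi+\sqrt{2\ell}\,G\). The negative
log-density of \(V\) has Hessian \(\Id/(2\ell)-C'/(4\ell^2)\), where \(C'\) is a
denoising covariance at level \(\gamma+1/(2\ell)\). This Hessian is at least
\(\Id/(4\ell)\). The inequality of \citet{brascamp1976} then gives
\(\Var f(V)\le4\ell\,\E\|\nabla f(V)\|^2\). Since
\(\E[\|V\|^2\mid\xi]=\|\xi\|^2+2\ell d\),
\[
\Var\|\xi\|^2\le\Var\|V\|^2\le16\ell\,\E\|V\|^2\le48d\ell^2 .
\]
By hypothesis \(S\ge\beta d\ell\). Thus \eqref{eq:spread} holds with
\(L=48\ell/\beta\) and \(\kappa=\beta^2d/48\). The assumed bound on \(m\) implies
\(1/\beta\le\sqrt d\), so rescaling to make \(L(0)\le1\) changes \(\Xi\) only
polynomially. \qed

\subsection{Proof of Corollary~\ref{cor:haar}}

Write \(R=QX'\), where \(X'=X_0+\sigma_0G\). Put
\(\theta=(1+\gamma\sigma_0^2)^{-1}\). Completing the square shows that the
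denoiser and denoising covariance of \(X'\) are
\begin{equation}\label{eq:smooth}
\mu'(y,\gamma)=\theta\sigma_0^2y+\theta\mu(\theta y,\theta\gamma),\qquad
C'(y,\gamma)=\theta\sigma_0^2\Id+\theta^2C(\theta y,\theta\gamma).
\end{equation}
After rescaling, Corollary~\ref{cor:linear} applies to \(X'\) at every noise
level, with \(\ell=\theta(1+\sigma_0^2)\) and
\(\beta=\sigma_0^2/(1+\sigma_0^2)\).

Draw an independent \(m\times m\) Wishart matrix \(V\) with \(d\) degrees of
freedom. Then \(A=V^{1/2}Q\) is standard Gaussian. With fresh noise
\(\varepsilon'\), form
\[
R'=V^{1/2}R+\delta\sigma_0\varepsilon'=AX'+\delta\sigma_0\varepsilon'.
\]
The vector \(V^{-1/2}R'\) is \(R\) plus independent noise, so its entropy given
\(A\) is at least that of \(R\). Therefore
\[
\operatorname{I}(X_0;R\mid A,R')
\le\tfrac12\E\log\det(\Id+\delta^2V^{-1})
\le\frac{\delta^2m}{2(d-m-1)}\le\frac{\delta^2}2 .
\]
By Pinsker's inequality, the laws of \(X_0\) given \((A,R')\) and given \((Q,R)\)
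are within \(\delta\) in expected total variation.

Use Theorem~\ref{thm:main} to sample \(X''=X'+\zeta'G'\) given \((A,R')\), with
\(\zeta'=\min(1/4,\delta\sigma_0^2/\sqrt d)\). Given \((X',A,R')\), the signal has
law \(P_{X'/\sigma_0^2,\,1/\sigma_0^2}\). By \eqref{eq:subg} and Pinsker's
inequality, shifting \(y\) by \(v\) changes \(P_{y,\gamma}\) by at most
\(\|v\|/2\) in total variation. Using \(X''\) in place of \(X'\) thus costs at
most \(\delta\) on average.

It remains to sample this law convolved with \(\calN(0,\zeta^2\Id)\). Run its
observation process to level \(\zeta^{-2}\) by the Euler scheme with step
\(\eta\le\delta^2/d\), and rescale the endpoint. The denoiser is a martingale
along the process, with total variance at most \(d\). Girsanov's formula
therefore bounds the relative entropy of the discretization by \(\eta d/2\). The
total error is \(O(\delta)\), and we rescale \(\delta\). \qed

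\subsection{Proofs of Corollaries~\ref{cor:mix} and~\ref{cor:force}}

For the mixture, run Proposition~\ref{prop:output} for each component on the
same data, translating by its mean. Put
\(\widehat\nu=\sum_ip_i\widehat\nu^i\). We have \(Z_0=\sum_ip_iZ_0^i\) and
\(Z_0\pi_\zeta=\sum_ip_iZ_0^i\pi_\zeta^i\). Since \(R\) has density \(Z_0\) given
\(A\),
\[
\E\big||\widehat\nu|/Z_0-1\big|
=\E\int\big||\widehat\nu|-Z_0\big|\,\dd r
\le\sum_ip_i\,\E\int\big||\widehat\nu^i|-Z_0^i\big|\,\dd r\le\delta/2 .
\]
The second bound in \eqref{eq:output} follows in the same way. Step 5 of the
proof of Theorem~\ref{thm:main} completes the argument.

For the force, Tweedie's formula gives
\[
g_t(X_t,R)=\frac{a_t}{\Delta_t}\{\E[X_0\mid X_t,A,R]-\mu(y,\gamma)\},
\]
where \((y,\gamma)\) corresponds to \(X_t\). The law \(P_{y,\gamma}\) has the same
spread, with function \(L(\gamma+\cdot)\), and its mean and denoiser are
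available. Apply Theorem~\ref{thm:main} to it \(N_1=\lceil4d/\delta^3\rceil\)
times, with \(\zeta=1/4\) and error \(\delta/(2N_1)\). The outputs can be coupled
with exact samples except with probability \(\delta/2\). The exact samples have
the required mean and expected total variance at most \(2d\). By Chebyshev's
inequality, their average is within \(\delta\) of that mean except with
probability \(\delta/2\). \qed

\begin{thebibliography}{99}\small
\bibitem[Aldous and Vazirani(1994)]{aldous1994} D. Aldous and U. Vazirani. ``Go with the winners'' algorithms. \emph{FOCS}, 1994.
\bibitem[Barbier et al.(2019)]{barbier2019} J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS}, 2019.
\bibitem[Biroli et al.(2024)]{biroli2024} G. Biroli, T. Bonnaire, V. De Bortoli, and M. M\'ezard. Dynamical regimes of diffusion models. \emph{Nature Communications}, 2024.
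\bibitem[Bolthausen(2019)]{bolthausen2019} E. Bolthausen. A Morita type proof of the replica-symmetric formula for SK. In \emph{Statistical Mechanics of Classical and Disordered Systems}. Springer, 2019.
\bibitem[Boys et al.(2024)]{boys2024} B. Boys, M. Girolami, J. Pidstrigach, S. Reich, A. Mosca, and O. D. Akyildiz. Tweedie moment projected diffusions for inverse problems. \emph{TMLR}, 2024.
\bibitem[Brascamp and Lieb(1976)]{brascamp1976} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.}, 1976.
\bibitem[Bruna and Han(2024)]{bruna2024} J. Bruna and J. Han. Provable posterior sampling with denoising oracles via tilted transport. \emph{NeurIPS}, 2024.
\bibitem[Cardoso et al.(2024)]{cardoso2024} G. Cardoso, Y. Janati El Idrissi, S. Le Corff, and E. Moulines. Monte Carlo guided denoising diffusion models for Bayesian linear inverse problems. \emph{ICLR}, 2024.
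\bibitem[Celentano et al.(2023)]{celentano2023} M. Celentano, Z. Fan, L. Lin, and S. Mei. Mean-field variational inference with the TAP free energy: Geometric and statistical properties in linear models. arXiv preprint, 2023.
\bibitem[Chung et al.(2023)]{chung2023} H. Chung, J. Kim, M. T. McCann, M. L. Klasky, and J. C. Ye. Diffusion posterior sampling for general noisy inverse problems. \emph{ICLR}, 2023.
\bibitem[El Alaoui et al.(2022)]{elalaoui2022} A. El Alaoui, A. Montanari, and M. Sellke. Sampling from the Sherrington--Kirkpatrick Gibbs measure via algorithmic stochastic localization. \emph{FOCS}, 2022.
\bibitem[Eldan et al.(2022)]{eldan2022} R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: Fast mixing in high-temperature Ising models. \emph{Probab. Theory Related Fields}, 2022.
\bibitem[Fan et al.(2021)]{fan2021} Z. Fan, S. Mei, and A. Montanari. TAP free energy, spin glasses and variational inference. \emph{Ann. Probab.}, 2021.
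\bibitem[Gross(1975)]{gross1975} L. Gross. Logarithmic Sobolev inequalities. \emph{Amer. J. Math.}, 1975.
\bibitem[Gupta et al.(2024)]{gupta2024} S. Gupta, A. Jalal, A. Parulekar, E. Price, and Z. Xun. Diffusion posterior sampling is computationally intractable. \emph{ICML}, 2024.
\bibitem[Ho et al.(2020)]{ho2020} J. Ho, A. Jain, and P. Abbeel. Denoising diffusion probabilistic models. \emph{NeurIPS}, 2020.
\bibitem[Huang(2024)]{huang2024a} B. Huang. Capacity threshold for the Ising perceptron. \emph{FOCS}, 2024.
\bibitem[Huang et al.(2024)]{huang2024b} B. Huang, A. Montanari, and H. T. Pham. Sampling from spherical spin glasses in total variation via algorithmic stochastic localization. arXiv preprint, 2024.
\bibitem[Jiao et al.(2026)]{jiao2026} Y. Jiao, N. Li, C. Cai, Y. Chen, and G. Li. Provable diffusion-based posterior sampling for linear inverse problems via DDIM. arXiv:2607.19333, 2026.
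\bibitem[Lee et al.(2026)]{lee2026} I. Lee, X. Xu, and Y. Chi. Diffusion models are provably efficient priors for sparse recovery. arXiv:2611.24602, 2026.
\bibitem[Li et al.(2022)]{li2022} Y. Li, Z. Fan, S. Sen, and Y. Wu. Random linear estimation with rotationally-invariant designs: Asymptotics at high temperature. arXiv:2212.10624, 2022.
\bibitem[Meng(2026)]{meng2026} X. Meng. Posterior information dynamics of diffusion models for linear inverse problems. arXiv:2608.21709, 2026.
\bibitem[Metzler et al.(2016)]{metzler2016} C. A. Metzler, A. Maleki, and R. G. Baraniuk. From denoising to compressed sensing. \emph{IEEE Trans. Inform. Theory}, 2016.
\bibitem[Montanari and Wu(2023)]{montanari2023} A. Montanari and Y. Wu. Posterior sampling in high dimension via diffusion processes. arXiv preprint, 2023.
\bibitem[Sinclair and Jerrum(1989)]{sinclair1989} A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. \emph{Information and Computation}, 1989.
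\bibitem[Song et al.(2021)]{song2021} Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. \emph{ICLR}, 2021.
\bibitem[Song et al.(2023)]{song2023} J. Song, A. Vahdat, M. Mardani, and J. Kautz. Pseudoinverse-guided diffusion models for inverse problems. \emph{ICLR}, 2023.
\bibitem[Thouless et al.(1977)]{thouless1977} D. J. Thouless, P. W. Anderson, and R. G. Palmer. Solution of `Solvable model of a spin glass'. \emph{Philos. Mag.}, 1977.
\bibitem[Wu et al.(2023)]{wu2023} L. Wu, B. L. Trippe, C. A. Naesseth, D. M. Blei, and J. P. Cunningham. Practical and asymptotically exact conditional sampling in diffusion models. \emph{NeurIPS}, 2023.
\bibitem[Xun et al.(2025)]{xun2025} Z. Xun, S. Gupta, and E. Price. Posterior sampling by combining diffusion models with annealed Langevin dynamics. \emph{NeurIPS}, 2025.
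\end{thebibliography}

\end{document}
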